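# Structured minimization with an unknown prox-function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing technique minimizes a convex function with max-structure in $O(1/\epsilon)$ matrix-vector products, provided that good prox-functions are given for both feasible sets. We find the optimal rate when good quadratic prox-functions exist but are not given. Let the primal and adjoint norms be within factors $\kappa_1$ and $\kappa_2$ of unknown Euclidean norms, and let the norms and the sets be accessible only through an oracle that solves the usual auxiliary problems. Then, in high dimension and up to factors depending on $\kappa_1,\kappa_2$, the best possible error after $N$ products is

$$N^{-\gamma(\kappa_1)-\gamma(\kappa_2)},\qquad \gamma(\kappa)=\frac1\pi\arcsin\frac1\kappa .$$

The lower bound holds for randomized methods making $q$ oracle calls, once the dimension is of order $N^{11}\ln(2qN)$. It is attained by a deterministic scheme with two calls per iteration. In the same model, the optimal rate for smooth convex functions is $N^{-1-2\gamma(\kappa)}$.

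**Keywords:** convex optimization, smoothing, lower complexity bounds, optimal methods, prox-functions, conditional bases.

## 1 Introduction

**Motivation.** Nesterov [16] showed that a non-smooth convex function given as a maximum over an adjoint set can be minimized in $O(1/\epsilon)$ iterations, instead of the $O(1/\epsilon^2)$ of the subgradient schemes. His method works in arbitrary norms. Besides the problem data, however, it needs a *prox-function* for each of the two feasible sets. In the examples of [16] these are found by hand.

The scheme of [16] contains two kinds of auxiliary steps. One involves only the norm, and the other involves the prox-function. Section 5.3 of that paper shows that the first kind can be eliminated. We ask whether the second kind can be eliminated, or whether a method can find a suitable prox-function by itself.

We study this question in a very favorable case: each norm is within a constant factor $\kappa$ of some Euclidean norm. A good quadratic prox-function then exists. For a method that knows it, $\kappa$ affects only the constant in the estimate $O(1/\epsilon)$. We do not tell the method which Euclidean norm this is. In return, it may solve exponentially many auxiliary problems over the feasible sets, with any trial prox-functions it likes.

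It turns out that $\kappa$ then moves from the constant into the *exponent*. Define $\gamma=\gamma(\kappa)\in(0,\frac12]$ by

$$\sin\pi\gamma=\frac1\kappa. \tag{1.1}$$

In sufficiently high dimension, the number of matrix-vector products necessary and sufficient for accuracy $\epsilon$ is of order $\epsilon^{-1/(\gamma(\kappa_1)+\gamma(\kappa_2))}$. For smooth minimization, the number of gradients is of order $\epsilon^{-1/(1+2\gamma(\kappa))}$. Here are some values.

| $\kappa$ | $1$ | $2/\sqrt3$ | $\sqrt2$ | $2$ |
|---|---|---|---|---|
| max-structure, $\kappa_1=\kappa_2=\kappa$ | $\epsilon^{-1}$ | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ |
| max-structure, $\kappa_1=1,\ \kappa_2=\kappa$ | $\epsilon^{-1}$ | $\epsilon^{-6/5}$ | $\epsilon^{-4/3}$ | $\epsilon^{-3/2}$ |
| smooth functions | $\epsilon^{-1/2}$ | $\epsilon^{-3/5}$ | $\epsilon^{-2/3}$ | $\epsilon^{-3/4}$ |

Thus, in this model, any fixed $\kappa>1$ rules out the estimate $O(1/\epsilon)$. A factor $\sqrt2$ in both spaces brings it back to $1/\epsilon^2$.

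As far as we know, the best earlier lower bound for such spaces was the Euclidean bound $\Omega(1/\epsilon)$ [14, 18]. The slower rates in [8] concern spaces that have no good prox-function. The choice of the best prox-function for a set is studied in [1]. A procedure that computes a nearly best one in exponential time is given in [7], where it is also shown that verifying strong convexity can take exponentially many oracle calls. That result leaves room for methods that never verify a prox-function, or that build one during the run; our bound covers such methods. Conditional gradient sliding [13] performs prox-steps by linear minimization, but for a known prox-function. Finally, optimization oracles are known to be insufficient for the optimal guarantees of online prediction [9, 19]. Those results deal with finite classes of predictors, and not with minimization or with sets close to ellipsoids.

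**Contents.** Section 2 describes the model. In Section 3 we construct a substitute for the prox-step from norm steps and averages with power-law weights. Its analysis uses a sector condition in the frequency domain, an idea from control theory [20]. In Section 4 we insert it into two known schemes [2, 5] and obtain the upper bounds.

Section 5 contains the lower bounds. They use Babenko's conditional basis of Hilbert space [3], whose constant we estimate by the argument of Helson and Szegő [10]. The link between basis constants and power growth is classical; see [11, 17]. Hiding the pieces of a maximum behind decreasing offsets goes back to [15]. Bidiagonal hard operators appear in [12, 18], and rotational invariance is used against adaptive matrix-vector queries in [6]. Section 6 discusses implementation and the scope of the results.

**Notation.** As in [16], $E$ is a finite-dimensional real space with norm $\|\cdot\|$, and $E^*$ is its dual with norm $\|\cdot\|^*$. The indices 1 and 2 mark the primal and the adjoint space. For $A:E_1\to E_2^*$ we put

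$$\|A\|_{1,2}=\max\{\langle Ax,u\rangle:\ \|x\|_1\le1,\ \|u\|_2\le1\}.$$

The standard Euclidean norm of $R^n$ is $|\cdot|$. Finite sequences are extended by zeros. For a summable sequence $\{x_k\}$ we write

$$\Delta x_k=x_k-x_{k-1},\qquad \tilde x(z)=\sum_k x_kz^k .$$

An integral without limits is the mean value over the circle $z=e^{i\theta}$, $|\theta|\le\pi$. Powers of complex numbers are principal values.

## 2 Problems without a known prox-function

We call a norm *$\kappa$-Euclidean* if there is a Euclidean norm $|\cdot|_H$ with

$$\kappa^{-1}|x|_H^2\le\|x\|^2\le\kappa|x|_H^2\qquad\forall x\in E. \tag{2.1}$$

Equivalently, its unit ball lies between $\mathcal E$ and $\kappa\mathcal E$ for some ellipsoid $\mathcal E$ centered at the origin. The dual norms also satisfy (2.1). With $\gamma$ from (1.1), put

$$\omega=\kappa/\gamma\in[2,\pi\kappa^2].$$

Every feasible set below is a closed convex subset of the unit ball that contains the origin. In the lower bounds it is the unit ball itself.

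Our main problem is to minimize over $Q_1\subset E_1$ the function

$$f(x)=\hat f(x)+\max_{u\in Q_2}\{\langle Ax,u\rangle-\hat\phi(u)\}, \tag{2.2}$$

where $\hat f$ and $\hat\phi$ are finite convex functions and the norm of $E_i$ is $\kappa_i$-Euclidean. Denote the optimal value by $f^*$. The adjoint problem is to maximize over $Q_2$ the function

$$\phi(u)=-\hat\phi(u)+\min_{x\in Q_1}\{\langle Ax,u\rangle+\hat f(x)\}\le f^*.$$

Suppose for a moment that the Euclidean norms are known. The prox-function $\frac12|x|_H^2$ has convexity parameter at least $1/\kappa$ and does not exceed $\kappa/2$ on the feasible set. So, for linear $\hat f$, Theorem 3 of [16] gives after $N$ iterations

$$f(\hat x)-\phi(\hat u)\le\frac{2\kappa_1\kappa_2\|A\|_{1,2}}{N+1}. \tag{2.3}$$

From now on, each set $Q$ and its norm are available only through the following *set oracle*. Its input is a finite convex function $\Psi$ on $E$, a point $\bar x\in E$ and a number $\ell\ge0$. It solves the problem

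$$\min_{x\in Q}\Big\{\Psi(x)+\frac\ell2\|x-\bar x\|^2\Big\} \tag{2.4}$$

and returns a solution together with a certificate of optimality. That is, it returns some triple $(x,y,g)$ with $x\in Q$ and

$$g\in\partial\Psi(x),\qquad y\in\partial\big(\tfrac\ell2\|\cdot\|^2\big)(x-\bar x),\qquad \langle g+y,x'-x\rangle\ge0\quad\forall x'\in Q. \tag{2.5}$$

For linear $\Psi$ and $\ell>0$, this is the step $T_Q$ of [16]. For $\ell=0$, it covers linear optimization over $Q$, the maximization in (2.2), and the prox-step for *any* finite prox-function that the method can write down. In particular, the oracle is enough to attain (2.3) when the Euclidean norms are known.

A *method* knows $\hat f$, $\hat\phi$, $\kappa_1$, $\kappa_2$, the dimensions, and an upper bound on $\|A\|_{1,2}$. It can call the two set oracles and request *products* $Ax$ or $A^*u$ at arbitrary vectors. It may use randomness and arbitrary measurable computations. Its output is a point $\hat x$, and we regard the error $f(\hat x)-f^*$ as infinite if $\hat x\notin Q_1$.

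## 3 A substitute for the prox-step

Fix a set $Q$ in a $\kappa$-Euclidean space and a number of steps $N\ge1$. Put $r=1-\frac1N$ and define weights $b_j$ by

$$\lambda(z)\equiv(1-rz)^\gamma=1-\sum_{j\ge1}b_jz^j .$$

Thus $b_1=\gamma r$ and $b_{j+1}=rb_j\frac{j-\gamma}{j+1}$. The weights are non-negative, and their sum is less than one.

Let $\Psi_1,\dots,\Psi_N$ be finite convex functions, each of which may depend on the earlier steps. Set $x_k=0$ and $y_k=0$ for $k\le0$, and consider the following process.

**For** $k=1,\dots,N$ **do**

$$\begin{aligned}
&1.\ \text{Compute }\ \bar x_k=\sum_{j\ge1}b_jx_{k-j}\ \text{ and }\ \bar y_k=\sum_{j\ge1}b_jy_{k-j}.\\
&2.\ \text{Call the set oracle with }\ \Psi=\Psi_k-\langle\bar y_k,\cdot\rangle,\ \ \bar x=\bar x_k,\ \ \ell=1.\\
&3.\ \text{Let }x_k,\ y_k\text{ be the first two components of the answer.}
\end{aligned}\tag{3.1}$$

The reason for the exponent $\gamma$ is geometric. In the unknown Euclidean structure, the angle between $x_k-\bar x_k$ and $y_k$ is at most $\arccos\frac1\kappa$. Each of the two averages shifts the phase of a harmonic by at most $\frac{\pi\gamma}2$. Equation (1.1) says that these three angles add up to $\frac\pi2$. We use this through the following inequality.

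**Lemma 1** *Let $0<\gamma\le\frac12$, $|\varphi|\le\frac\pi2$, and*

$$m(\varphi)=\frac{\cos2\gamma\varphi-\cos\pi\gamma}{\sin\pi\gamma}.$$

*Then $m(\varphi)\ge\gamma\cos\varphi$. If $\gamma<\frac12$, then for any complex $\zeta$ and any $a\ge|\zeta|$,*

$$\mathrm{Re}\,(e^{2i\gamma\varphi}\zeta)\ \ge\ \frac{\mathrm{Re}\,\zeta-a\sin\pi\gamma}{\cos\pi\gamma}+m(\varphi)\,a. \tag{3.2}$$

**Proof:**
The function $m$ is even and concave, with $m(\frac\pi2)=0$ and $m(0)=\tan\frac{\pi\gamma}2\ge\frac{\pi\gamma}2$. Hence $m(\varphi)\ge\gamma(\frac\pi2-|\varphi|)\ge\gamma\cos\varphi$. Further,

$$\Big|e^{2i\gamma\varphi}-\frac1{\cos\pi\gamma}\Big|^2=\tan^2\pi\gamma-2m\tan\pi\gamma\le(\tan\pi\gamma-m)^2 .$$

Since $m\le\tan\pi\gamma$, we get $\mathrm{Re}\,(e^{2i\gamma\varphi}\zeta)\ge\frac{\mathrm{Re}\,\zeta}{\cos\pi\gamma}-(\tan\pi\gamma-m)a$, which is (3.2). □

**Theorem 1** *For any valid answers of the oracle and any $x\in Q$, process (3.1) satisfies*

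$$\sum_{k=1}^N[\Psi_k(x_k)-\Psi_k(x)]\ \le\ 2\omega N^{1-2\gamma}-\frac1{16\omega}\sum_{k=1}^N\|\Delta x_k\|^2 . \tag{3.3}$$

**Proof:**
Put $p_k=x_k-\bar x_k$ and $s_k=y_k-\bar y_k$. Conditions (2.5) give

$$\Psi_k(x_k)-\Psi_k(x)\le\langle s_k,x-x_k\rangle, \tag{3.4}$$

$$\langle y_k,p_k\rangle=\|p_k\|^2=(\|y_k\|^*)^2 . \tag{3.5}$$

For the analysis, we continue the sequences to $k>N$. Take $y_k=\bar y_k$, so that $s_k=0$. Choose any $p_k$ satisfying (3.5), and set $x_k=\bar x_k+p_k$. These additional points need not be feasible. As power series,

$$\tilde s=\lambda\tilde y,\qquad \tilde p=\lambda\tilde x .$$

The series $\tilde s$ is a polynomial, and the coefficients of $1/\lambda$ are absolutely summable because $r<1$. Hence $\{y_k\}$ is absolutely summable. By (3.5) the same holds for $\{p_k\}$, and therefore for $\{x_k\}$.

Identify $E^*$ with $E$ by means of $|\cdot|_H$, and extend the scalar product to a Hermitian product $(\cdot,\cdot)$, linear in the first argument. On the unit circle define

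$$1-rz=\varrho e^{i\varphi},\qquad \zeta=(\tilde y,\tilde p),\qquad a=\tfrac12\big(|\tilde y|_H^2+|\tilde p|_H^2\big)\ge|\zeta| .$$

Here $|\varphi|<\frac\pi2$ and $\frac1N\le\varrho\le2$. Moreover,

$$\varrho\cos\varphi=1-r\cos\theta\ \ge\ \max\Big\{\frac1N,\ \frac14|1-z|^2\Big\}. \tag{3.6}$$

By (3.5) and (2.1), $\langle y_k,p_k\rangle\ge\frac1{2\kappa}(|y_k|_H^2+|p_k|_H^2)$. Summing in $k$ and using Parseval's identity and (1.1), we get

$$\int(\mathrm{Re}\,\zeta-a\sin\pi\gamma)\ge0 .$$

Since $\lambda/\bar\lambda=e^{2i\gamma\varphi}$, Lemma 1 now gives

$$\sum_{k=1}^N\langle s_k,x_k\rangle=\int\mathrm{Re}\,(e^{2i\gamma\varphi}\zeta)\ \ge\ \int m(\varphi)\,a\ \ge\ \frac\gamma2\int\cos\varphi\,\big(|\tilde y|_H^2+|\tilde p|_H^2\big). \tag{3.7}$$

This also holds for $\gamma=\frac12$. In that case $y_k=p_k$ and $\zeta=a$, so the first inequality is an equality.

The two terms on the right of (3.7) serve different purposes. By (3.6) and $\varrho^{2\gamma-1}\ge\frac12$,

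$$\int\cos\varphi\,|\tilde p|_H^2=\int\varrho\cos\varphi\cdot\varrho^{2\gamma-1}|\tilde x|_H^2\ \ge\ \frac18\int|1-z|^2|\tilde x|_H^2\ \ge\ \frac18\sum_{k=1}^N|\Delta x_k|_H^2. \tag{3.8}$$

The other term pays for the point $x$. For integer $k$, let $\chi_k=\max\{0,\,1-\frac1N\mathrm{dist}(k,[1,N])\}$. Then $\sum\chi_k^2\le2N$ and $\sum(\Delta\chi_k)^2=\frac2N$. Since $\varrho^2=N^{-2}+r|1-z|^2$, we have $\int\varrho^2|\tilde\chi|^2\le\frac4N$. Also, by (3.6),

$$\frac{\varrho^{2\gamma}}{\cos\varphi}\le N\varrho^{1+2\gamma}\le N^{2-2\gamma}\varrho^2 .$$

As $\chi_k=1$ whenever $s_k\ne0$, we obtain

$$\begin{aligned}
\sum_{k=1}^N\langle s_k,x\rangle&\le\int\varrho^\gamma|\tilde y|_H\,|\tilde\chi|\,|x|_H
\ \le\ \frac\gamma2\int\cos\varphi\,|\tilde y|_H^2+\frac{|x|_H^2}{2\gamma}\int\frac{\varrho^{2\gamma}}{\cos\varphi}|\tilde\chi|^2\\
&\le\frac\gamma2\int\cos\varphi\,|\tilde y|_H^2+\frac2\gamma N^{1-2\gamma}|x|_H^2 .
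\end{aligned}\tag{3.9}$$

From (3.7), (3.8) and (3.9),

$$\sum_{k=1}^N\langle s_k,x-x_k\rangle\le\frac2\gamma N^{1-2\gamma}|x|_H^2-\frac\gamma{16}\sum_{k=1}^N|\Delta x_k|_H^2 .$$

By (2.1), $|x|_H^2\le\kappa$ and $|\Delta x_k|_H^2\ge\|\Delta x_k\|^2/\kappa$. Together with (3.4), this proves (3.3). □

A sequence of ordinary prox-steps satisfies an inequality of the same form, with a constant in place of $N^{1-2\gamma}$. Process (3.1) therefore acts like a prox-function whose size grows with the number of steps.

## 4 Optimal schemes

### 4.1 Smooth functions

Let $f$ be convex on $Q$, with $\|\nabla f(x)-\nabla f(x')\|^*\le L\|x-x'\|$. Put $\eta=\frac1{16\omega L}$, $\tau_k=\frac2{k+1}$ and $\hat x_0=0$. Following the pattern of [2], run process (3.1) with

$$\begin{aligned}
x_k'&=(1-\tau_k)\hat x_{k-1}+\tau_kx_{k-1},\\
\Psi_k&=\eta k\,\langle\nabla f(x_k'),\cdot\rangle,\\
\hat x_k&=(1-\tau_k)\hat x_{k-1}+\tau_kx_k .
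\end{aligned}\tag{4.1}$$

**Theorem 2** *Scheme (4.1) uses $N$ gradients and $N$ calls of the set oracle, and*

$$f(\hat x_N)-\min_Qf\le\frac{64\,\omega^2L}{N^{1+2\gamma}}. \tag{4.2}$$

**Proof:**
Let $l_k\le f$ be the linearization of $f$ at $x_k'$. Since $\hat x_k-x_k'=\tau_k\Delta x_k$,

$$f(\hat x_k)\le(1-\tau_k)f(\hat x_{k-1})+\tau_kl_k(x_k)+\frac L2\tau_k^2\|\Delta x_k\|^2 .$$

For any $x\in Q$ we have $l_k(x_k)\le f(x)+\frac1{\eta k}[\Psi_k(x_k)-\Psi_k(x)]$. Multiplying the displayed inequality by $\frac{k(k+1)}2$ and summing, we get

$$\frac{N(N+1)}2[f(\hat x_N)-f(x)]\le\frac1\eta\sum_{k=1}^N[\Psi_k(x_k)-\Psi_k(x)]+L\sum_{k=1}^N\|\Delta x_k\|^2 .$$

By Theorem 1, the right-hand side is at most $32\omega^2LN^{1-2\gamma}$. □

### 4.2 Functions with max-structure

Consider problem (2.2) with $\|A\|_{1,2}\le M$. We run two copies of (3.1). One generates $x_k\in Q_1$ with the exponent $\gamma_1=\gamma(\kappa_1)$. The other generates $u_k\in Q_2$ with $\gamma_2=\gamma(\kappa_2)$. They alternate as in [5], with the functions

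$$\begin{aligned}
\Psi_k^1(x)&=\eta_1\big[\hat f(x)+\langle Ax,u_{k-1}\rangle\big],&\eta_1&=\frac{N^{\gamma_2-\gamma_1}}{8\omega_2M},\\
\Psi_k^2(u)&=\eta_2\big[\hat\phi(u)-\langle A(2x_k-x_{k-1}),u\rangle\big],\qquad&\eta_2&=\frac{N^{\gamma_1-\gamma_2}}{8\omega_1M}.
\end{aligned}\tag{4.3}$$

Each iteration takes two products and one call of each set oracle.

**Theorem 3** *The points $\hat x=\frac1N\sum_{k=1}^Nx_k$ and $\hat u=\frac1N\sum_{k=1}^Nu_k$ satisfy*

$$0\le f(\hat x)-\phi(\hat u)\le\frac{34\,\omega_1\omega_2M}{N^{\gamma_1+\gamma_2}}. \tag{4.4}$$

**Proof:**
Let $\Phi(x,u)=\hat f(x)+\langle Ax,u\rangle-\hat\phi(u)$. Fix $x\in Q_1$ and $u\in Q_2$, and put $B_k=\langle A(x_k-x),u_k-u\rangle$. Expanding the terms, we see that

$$\Phi(x_k,u)-\Phi(x,u_k)=\frac{\Psi_k^1(x_k)-\Psi_k^1(x)}{\eta_1}+\frac{\Psi_k^2(u_k)-\Psi_k^2(u)}{\eta_2}+B_k-B_{k-1}+\langle A\Delta x_k,\Delta u_k\rangle .$$

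Since $64\,\omega_1\omega_2\eta_1\eta_2M^2=1$,

$$\langle A\Delta x_k,\Delta u_k\rangle\le\frac{\|\Delta x_k\|_1^2}{16\omega_1\eta_1}+\frac{\|\Delta u_k\|_2^2}{16\omega_2\eta_2}.$$

Also $B_N-B_0\le5M$. Sum in $k$ and apply Theorem 1 to both processes. As $\Phi$ is convex in $x$ and concave in $u$, we get

$$N[\Phi(\hat x,u)-\Phi(x,\hat u)]\le32\,\omega_1\omega_2MN^{1-\gamma_1-\gamma_2}+5M .$$

Now maximize in $x$ and $u$, and use $\omega_1\omega_2\ge4$ and $\gamma_1+\gamma_2\le1$. □

## 5 Lower complexity bounds

We now show that the exponents in (4.2) and (4.4) cannot be increased. The hard sets are elongated along a chain of hidden directions. The set oracle gives no information about a direction until the products have revealed it.

### 5.1 A Euclidean norm on sequences

Fix $\kappa\ge1$ and put $\alpha=1-2\gamma\in[0,1)$. For $\xi=(\xi_1,\dots,\xi_T)\in R^T$ define

$$\nu(\xi)^2=\int|1-z|^\alpha\,|\tilde\xi(z)|^2 .$$

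This is a Euclidean norm. Denote by $\nu^*$ its dual with respect to the standard scalar product. Let $P_t$ keep the first $t$ coordinates and replace the others by zero.

**Lemma 2** *For all $\xi,\zeta\in R^T$ and $0\le t\le T$:*

1. *$\nu(P_t\xi)\le\kappa\,\nu(\xi)$ and $\nu^*(P_t\zeta)\le\kappa\,\nu^*(\zeta)$.*
2. *$|\Delta\xi|\le2\nu(\xi)$, $\ |\xi|\le2T\nu(\xi)$ and $\nu^*(\zeta)\le2T|\zeta|$.*
3. *If $\nu_1,\nu_2$ correspond to $\kappa_1,\kappa_2$, then $|\sum_j\Delta\xi_j\,\zeta_j|\le2\nu_1(\xi)\nu_2(\zeta)$.*
4. *If $1\ge\xi_1\ge\dots\ge\xi_T\ge0$, then $\nu(\xi)^2\le2T^{2\gamma}/\gamma$.*

**Proof:**
1. Let $\xi'=P_t\xi$ and $\xi''=\xi-\xi'$. On the circle, $F=\tilde\xi''\,\overline{\tilde\xi'}$ is a polynomial in $z$ without constant term. Hence $\int(1-z)^\alpha F=0$. Write $(1-z)^\alpha=|1-z|^\alpha e^{i\psi}$. Then $|\psi|\le\frac{\pi\alpha}2$, so $\cos\psi\ge\frac1\kappa$ and $|1-\kappa^{-1}e^{i\psi}|^2\le1-\kappa^{-2}$. Therefore

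$$\Big|\int|1-z|^\alpha F\Big|=\Big|\int|1-z|^\alpha(1-\kappa^{-1}e^{i\psi})F\Big|\le\sqrt{1-\kappa^{-2}}\;\nu(\xi')\nu(\xi'').$$

It follows that

$$\nu(\xi)^2\ge\nu(\xi')^2-2\sqrt{1-\kappa^{-2}}\,\nu(\xi')\nu(\xi'')+\nu(\xi'')^2\ge\kappa^{-2}\nu(\xi')^2 .$$

The bound for $\nu^*$ follows because the matrix $P_t$ is symmetric.

2. The first inequality follows from $|1-z|^2\le4|1-z|^\alpha$. The second follows from $|\xi_j|\le\sqrt T|\Delta\xi|$, and the third is dual to the second.

3. Use Parseval's identity, the bound $|1-z|\le2|1-z|^{(\alpha_1+\alpha_2)/2}$ and the Cauchy–Schwarz inequality.

4. By convexity, it is enough to consider the indicator of $\{1,\dots,k\}$ with $1\le k\le T$. For this vector, $|\tilde\xi|\le\min\{k,2/|1-z|\}$. So the integrand is at most $4\max\{|1-z|,2/k\}^{\alpha-2}$. Since $|1-z|\ge2|\theta|/\pi$,

$$\nu(\xi)^2\le2\int_0^\infty\max\{s,2/k\}^{\alpha-2}ds=2\Big(\frac k2\Big)^{2\gamma}\Big(1+\frac1{2\gamma}\Big)\le\frac{2T^{2\gamma}}\gamma .\qquad\square$$

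### 5.2 The sets and their oracles

Let $W$ be a matrix with columns $w_1,\dots,w_T\in R^n$. For $\kappa>1$ and $t=0,\dots,T$ put

$$h_t(g)^2=\nu^*(P_tW^\top g)^2+\Big(\kappa^2-(\kappa^2-1)\frac tT\Big)|g|^2,\qquad \|g\|_{[t]}^*=\max_{0\le s\le t}h_s(g). \tag{5.1}$$

For $\kappa=1$, put $\|g\|_{[t]}^*=|g|$ for all $t$. We call $t$ the *level*. Let $\|\cdot\|_{[t]}$ be the norm dual to $\|\cdot\|^*_{[t]}$, and let $Q_{[t]}$ be its unit ball. These balls increase with $t$, and level $t$ depends only on $w_1,\dots,w_t$. Our norm and our set are those of the last level:

$$\|\cdot\|=\|\cdot\|_{[T]},\qquad Q(\kappa,W)=Q_{[T]} .$$

**Lemma 3** *Suppose that $|W\xi|\le2|\xi|$ for all $\xi$, and let $Q=Q(\kappa,W)$.*

1. *The norm $\|\cdot\|$ is $\kappa$-Euclidean.*
2. *If $\nu(\xi)\le\frac12$, then $W\xi\in Q$. Every $x\in Q$ has the form $W\xi+p$ with $\nu(\xi)\le\kappa$ and $|p|\le\kappa$. In particular, $|x|\le5\kappa T$.*
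3. *We have $\|g\|^*_{[0]}=\kappa|g|$. Moreover, $\|g\|^*=\|g\|_{[t]}^*$ if $\kappa=1$, or if*

$$|\langle w_j,g\rangle|\le\frac{\kappa^2-1}{16T^3}\,|g|\qquad\text{for all }j>t. \tag{5.2}$$

**Proof:**
For $\kappa=1$, both $\nu$ and $\|\cdot\|$ are standard Euclidean norms, and the statements are immediate. Let $\kappa>1$. By item 1 of Lemma 2, $h_T\le\|\cdot\|^*\le\kappa h_T$. The function $h_T$ is the support function of the ellipsoid

$$\mathcal E=\{W\xi+p:\ \nu(\xi)^2+|p|^2\le1\}.$$

Hence $\mathcal E\subseteq Q\subseteq\kappa\mathcal E$. Together with $|W\xi|\le4T\nu(\xi)$, this proves items 1 and 2.

Let $|g|=1$ satisfy (5.2), and put $a_s=\nu^*(P_sW^\top g)$. By item 2 of Lemma 2, $a_s\le4T$, and for $s>t$

$$|a_s-a_t|\le2T(s-t)\frac{\kappa^2-1}{16T^3}.$$

Thus $a_s^2-a_t^2\le(\kappa^2-1)\frac{s-t}T$, which means that $h_s(g)\le h_t(g)$. □

We also have to specify which solution the set oracle returns. Fix an input. For each level $s$, let $(x^s,y^s,g^s)$ be the lexicographically smallest triple satisfying (2.5) for $Q_{[s]}$ and $\|\cdot\|_{[s]}$. It exists because these triples form a non-empty compact set. Call $y^s$ and $g^s+y^s$ the *test vectors* of level $s$.

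The oracle $\mathcal O_t$ returns the triple of the smallest level $s\le t$ such that $\|\cdot\|^*_{[s]}$ and $\|\cdot\|_{[t]}^*$ agree at both test vectors of level $s$. The level $s=t$ always qualifies. Note that $\mathcal O_t$ depends only on $w_1,\dots,w_t$.

**Lemma 4** *$\mathcal O_T$ is a valid set oracle for $Q(\kappa,W)$. If, for some input, $\|\cdot\|^*_{[t]}$ and $\|\cdot\|^*$ agree at all test vectors of the levels $0,\dots,t$, then $\mathcal O_t$ and $\mathcal O_T$ give the same answer.*

**Proof:**
Let $\mathcal O_T$ return the triple $(x,y,g)$ of level $s$. Then $x\in Q_{[s]}\subseteq Q$, and

$$-\langle g+y,x\rangle=\|g+y\|_{[s]}^*=\|g+y\|^* .$$

This is the last condition of (2.5). If $\ell=0$, then $y=0$, as required. If $\ell>0$, then for $p=x-\bar x$

$$\langle y,p\rangle=\frac\ell2\|p\|_{[s]}^2+\frac1{2\ell}(\|y\|_{[s]}^*)^2\ge\frac\ell2\|p\|^2+\frac1{2\ell}(\|y\|^*)^2 .$$

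So Fenchel's inequality holds with equality, which is the second condition of (2.5). Finally, under the assumption of the second statement, both oracles accept the same levels $s\le t$. □

### 5.3 The operator

Let $S$ be a uniformly distributed orthogonal $n\times n$ matrix. Fix a unit vector $v_0$ and put $v_j=S^jv_0$ for all integers $j$.

Consider a game of $R$ rounds. In round $t$, a player *names* at most $m$ unit vectors and chooses one more vector $a_t$. Then it receives $v_t$, $v_{-t}$, $Sa_t$ and $S^\top a_t$. Its choices may depend on everything received earlier and on its own randomness.

**Lemma 5** *Let $\delta\in(0,1)$ and $n\ge4R+32R^3\delta^{-2}\ln(16(m+7)R^2)$. For any player, with probability at least $\frac12$ both of the following hold:*

1. *$|\langle v_i,v_j\rangle|\le\delta$ for $-R\le i<j\le R$;*
2. *$|\langle v_j,l\rangle|\le\delta$ for every vector $l$ named in round $t$ and every $j$ with $t\le|j|\le R$.*

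**Proof:**
Split round $t$ into two halves. The forward half applies $S$ to $v_{t-1}$ and then to $a_t$. The backward half applies $S^\top$ to $v_{1-t}$ and then to $a_t$. At any moment, the revealed products determine $S$ on a subspace $X$ of dimension at most $4R$. Put $Y=SX$, and denote the orthogonal projectors by $\Pi_X$ and $\Pi_Y$.

By invariance of the uniform distribution and induction on the number of products, conditionally on the past, $S$ is a uniformly distributed isometry from $X^\perp$ onto $Y^\perp$. So a product $Sx$ with $x\notin X$ adds to $Y$ a *fresh* unit vector, uniformly distributed in $Y^\perp$. This vector is the normalized image of $x-\Pi_Xx$. In the same way, a product with $S^\top$ adds to $X$ at most one fresh vector, uniformly distributed in $X^\perp$.

At the start of each half-round, form a list consisting of:

- all vectors named so far;
- all revealed vectors $v_j$, including $v_0$;
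- an orthonormal basis of $X+\mathrm{span}\{v_{t-1},a_t\}$ in a forward half, or of $Y+\mathrm{span}\{v_{1-t},a_t\}$ in a backward half.

The list has at most $(m+7)R$ elements. Put $\tau=\delta/(4R^{3/2})$. A uniform unit vector in a $d$-dimensional space has scalar product exceeding $\tau$ in modulus with a fixed vector of length at most one with probability at most $2e^{-d\tau^2/2}$ [4]. There are at most $4R$ fresh vectors, and $d\ge n-4R$ for each of them. By the choice of $n$, with probability at least $\frac12$ every fresh vector has scalar product at most $\tau$ in modulus with every element of its list. Assume that this happens.

Let $v_+$ and $v_-$ be the revealed vectors of largest and smallest index, and put

$$\varepsilon=\max\{|\Pi_Xv_+|,\ |\Pi_Yv_-|\}.$$

Initially $\varepsilon=0$. In a forward half,

$$v_t=S\,\Pi_Xv_{t-1}+p,$$

where $p$ is zero or a multiple of a fresh vector, and $|p|\le1$. Hence $|\langle v_t,l\rangle|\le\varepsilon+\tau$ for every $l$ in the list. The new space $X$ has an orthonormal basis in the list, so the projection of $v_t$ onto it has length at most $\varepsilon+2\sqrt R\,\tau$. The space $Y$ gains at most two fresh vectors, so $|\Pi_Yv_-|$ grows by at most $2\tau$. The backward half is symmetric.

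Thus $\varepsilon$ grows by at most $2\sqrt R\,\tau$ per half-round. At the start of each of the $2R$ half-rounds, $\varepsilon+\tau\le4R^{3/2}\tau=\delta$. Both statements follow. □

Define

$$A=S^\top-S,\qquad w_j=\frac{v_{2j}-v_{-2j}}{\sqrt2},\qquad e_j=\frac{v_{2j-1}+v_{1-2j}}{\sqrt2}. \tag{5.3}$$

Then $w_0=0$, and for $j\ge1$

$$Aw_j=e_j-e_{j+1},\qquad A^\top e_j=w_j-w_{j-1}. \tag{5.4}$$

One round of the game supplies one product with $A$ or $A^\top$.

### 5.4 The hard problem

**Theorem 4** *For any $\kappa_1,\kappa_2\ge1$ there are constants $c,C>0$ with the following property. Let $N,q\ge1$ and $n\ge CN^{11}\ln(2qN)$. Consider a randomized method on $E_1=E_2=R^n$ that makes at most $N$ products and at most $q$ calls of the set oracles. Then there exist $\kappa_i$-Euclidean norms with unit balls $Q_i$, set oracles for them, an operator with $\|A\|_{1,2}\le1$ and a vector $b$ such that, for*

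$$f(x)=\max_{u\in Q_2}\langle Ax-b,u\rangle,$$

*the output of the method satisfies*

$$f(\hat x)-f^*\ge\frac c{N^{\gamma_1+\gamma_2}} \tag{5.5}$$

*with probability at least $\frac12$. If $\kappa_i=1$, the norm of $E_i$ is the standard Euclidean norm.*

**Proof:**
We construct a problem with $\|A\|_{1,2}\le13\kappa_1\kappa_2$. Dividing $A$ and $b$ by this number changes only $c$. We may assume that the method makes exactly $N$ products and respects its budget whatever answers it receives.

*The problem.* Put

$$K=N+1,\qquad J=\Big\lceil\frac{512\kappa_2^2}{\gamma_2}\Big\rceil K,\qquad T=K+J,$$

$$\beta_1=\sqrt{\frac{\gamma_1}8}\;T^{-\gamma_1},\qquad\beta_2=\sqrt{\frac{\gamma_2}8}\;K^{-\gamma_2},\qquad\sigma=\frac{\delta_0\sqrt{\gamma_1}}{64\kappa_1T^4}.$$

Here $\delta_0$ is the smallest positive number among $1$, $\kappa_1^2-1$ and $\kappa_2^2-1$. Take $A$, $w_j$ and $e_j$ from (5.3). Let $W=(w_1,\dots,w_T)$ and $V=(e_1,\dots,e_K)$, and set

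$$Q_1=Q(\kappa_1,W),\qquad Q_2=Q(\kappa_2,V),\qquad b=\beta_1e_1 .$$

Each set is equipped with the oracle of its last level.

*The simulation.* We turn the method into a player in a game of $R=2T+1$ rounds. In round 1, the player names nothing and takes $a_1=0$. It learns $e_1$ and gives $b$ to the method.

After round $t$, where $1\le t\le N+1$, the player knows $w_j$ for $j\le\lfloor t/2\rfloor$ and $e_j$ for $j\le\lceil t/2\rceil$. It runs the method until the next product is requested or the output is produced. Meanwhile it answers the calls for $Q_1$ by $\mathcal O_{\lfloor t/2\rfloor}$ and the calls for $Q_2$ by $\mathcal O_{\lceil t/2\rceil}$.

In round $t+1$, it names the non-zero test vectors of these calls, normalized, for all levels up to the current ones. If $t\le N$, it uses $a_{t+1}$ to obtain the requested product. If $t=N+1$, it also names $\hat x/|\hat x|$, provided that $\hat x\ne0$. The remaining rounds are idle.

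Apply Lemma 5 with $m=2(T+1)q+1$ and $\delta=\sigma/2$. Its condition on $n$ holds if $C$ is large enough. Assume that the event of that lemma occurs.

The Gram matrices of $w_1,\dots,w_T$ and of $e_1,\dots,e_{T+1}$ then differ from the identity by at most $\sigma$ in each entry. Hence they differ from it by at most $(T+1)\sigma\le\frac12$ in the spectral norm, and Lemma 3 applies to $W$ and $V$.

The vectors $w_j$ with $j>\lfloor t/2\rfloor$ and $e_j$ with $j>\lceil t/2\rceil$ involve only vectors $v_i$ with $|i|\ge t+1$. So their scalar products with the vectors named in round $t+1$ are at most $\sigma$ in modulus. By item 3 of Lemma 3 and by Lemma 4, every simulated answer equals the answer of the true oracle. By induction on the calls, the simulated run coincides with the true run that uses the same random choices. Since $2K\ge N+2$, we also have

$$|\langle w_K,\hat x\rangle|\le\sigma|\hat x| . \tag{5.6}$$

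*The norm of the operator.* Let $x=W\xi+p$ and $u=V\zeta+p'$, where $\nu_1(\xi)$, $\nu_2(\zeta)$, $|p|$ and $|p'|$ are at most one. By (5.4),

$$AW\xi=\sum_{j=1}^{T+1}\Delta\xi_j\,e_j,\qquad A^\top V\zeta=-\sum_{j=1}^K\Delta\zeta_{j+1}\,w_j .$$

By item 2 of Lemma 2, both vectors have length at most 4. By items 2 and 3 of that lemma,

$$\langle AW\xi,V\zeta\rangle\le2+(T+1)\sigma\,|\Delta\xi|\,|\zeta|\le2+4T(T+1)\sigma\le3 .$$

Also $\langle Ap,p'\rangle\le2$. Thus $\langle Ax,u\rangle\le3+4+4+2=13$. Item 2 of Lemma 3 now gives $\|A\|_{1,2}\le13\kappa_1\kappa_2$.

*The optimal value.* Let $\xi_j=\min\{1,(T-j)/J\}$ for $j=1,\dots,T$, and put $x^\circ=\beta_1W\xi$. By item 4 of Lemma 2, $\nu_1(\beta_1\xi)\le\frac12$, so $x^\circ\in Q_1$. By (5.4),

$$Ax^\circ-b=-\frac{\beta_1}J\,g,\qquad g=\sum_{j=K+1}^Te_j .$$

Here $\frac12\sqrt J\le|g|\le2\sqrt J$. For $i\le K$,

$$|\langle e_i,g\rangle|\le J\sigma\le2\sigma\sqrt J\,|g|\le\frac{\delta_0}{16K^3}|g| .$$

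So item 3 of Lemma 3, with $t=0$, gives $\|g\|_2^*=\kappa_2|g|$. Since $J\ge64\kappa_2^2/\beta_2^2$,

$$f^*\le f(x^\circ)\le\frac{2\kappa_2\beta_1}{\sqrt J}\le\frac14\beta_1\beta_2 . \tag{5.7}$$

*The value at the output.* We may assume that $\hat x\in Q_1$, so that $|\hat x|\le5\kappa_1T$. The point $u^\circ=-\beta_2\sum_{j=1}^Ke_j$ belongs to $Q_2$, again by item 4 of Lemma 2. By (5.4), $A^\top u^\circ=-\beta_2w_K$. Our choice of $\sigma$ ensures that $K\sigma\le\frac14$ and $5\kappa_1T\sigma\le\frac14\beta_1$. Using (5.6), we get

$$f(\hat x)\ge\langle A\hat x-b,u^\circ\rangle\ge\beta_1\beta_2(1-K\sigma)-5\kappa_1T\sigma\beta_2\ge\frac12\beta_1\beta_2 . \tag{5.8}$$

By (5.7) and (5.8), the error is at least $\frac14\beta_1\beta_2$. This gives (5.5), since $T/N$ is bounded by a constant depending on $\kappa_2$.

The event of Lemma 5 has probability at least $\frac12$ with respect to $S$ and the random choices of the method together. Hence, for some fixed $S$, it has probability at least $\frac12$ with respect to the method alone. This $S$ defines the required problem. □

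The problem just constructed satisfies all assumptions of [16]. With the two ellipsoids $\mathcal E$ in hand, one solves it at the rate (2.3).

Theorem 4 also shows that Theorem 2 is sharp.

**Corollary 1** *For any $\kappa\ge1$ there are $c,C>0$ with the following property. Let $N,q\ge1$ and $n\ge CN^{11}\ln(2qN)$. For any randomized method that makes $N$ evaluations of the function and its gradient and $q$ calls of the set oracle, there exist a $\kappa$-Euclidean norm on $R^n$, a set oracle for its unit ball $Q$, and a convex quadratic $F$ with $1$-Lipschitz gradient, such that the error of the method in minimizing $F$ over $Q$ is at least $cN^{-1-2\gamma}$ with probability at least $\frac12$.*

**Proof:**
Use Theorem 4 with $\kappa_1=\kappa$, $\kappa_2=1$ and $2N$ products. Then $f(x)=|Ax-b|$. The function $F=\frac12f^2$ has a $1$-Lipschitz gradient, and its value and gradient cost two products. Since $f^*\ge0$, we have $F(\hat x)-\min_QF\ge\frac12(f(\hat x)-f^*)^2$. □

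Finally, consider the smooth approximation itself. If the norm is $\kappa$-Euclidean, the construction of [16] approximates $\|\cdot\|^*$ uniformly within $\epsilon$ by a convex function with $L$-Lipschitz gradient, where $L\epsilon\le\kappa^2/2$. For $\kappa>1$, polynomially many calls of the set oracle cannot give any bound on $L\epsilon$ that is independent of the dimension.

**Corollary 2** *Fix $\kappa>1$. Suppose that a deterministic procedure, given any set oracle for the unit ball of any $\kappa$-Euclidean norm on $R^n$, computes with at most $q$ calls per point the gradient of a convex function $F$. Suppose also that $|F-\|\cdot\|^*|\le\epsilon$ everywhere and that $\nabla F$ is $L$-Lipschitz with respect to $\|\cdot\|^*$. Then $L\epsilon\ge cN^{1-2\gamma}$ for every $N\ge1$ with $n\ge CN^{11}\ln(2qN)$, where $c,C>0$ depend only on $\kappa$.*

**Proof:**
Consider the problems of Theorem 4 with $\kappa_1=1$ and $\kappa_2=\kappa$. The function $\mu F((Ax-b)/\mu)$ is within $\mu\epsilon$ of $f$, and its gradient is $(L/\mu)$-Lipschitz. By Theorem 2 of [16], $N$ gradients suffice to minimize it over the Euclidean unit ball with error $2L/(\mu N^2)$. This takes $2N$ products and $qN$ calls. The error for $f$ is at most $2\mu\epsilon+2L/(\mu N^2)$, which equals $4\sqrt{L\epsilon}/N$ for the best $\mu$. By (5.5), this quantity is at least a constant times $N^{-1/2-\gamma}$. □

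## 6 Implementation and scope

**Cost of an iteration.** The schemes of Section 4 need the number of steps $N$ and upper bounds on the factors $\kappa_i$. An overestimate of $\kappa_i$ is safe, but it lowers the exponent. A direct implementation of (3.1) stores all previous pairs $(x_k,y_k)$ and spends $O(k)$ vector operations at step $k$. No matrix is formed, and the unknown Euclidean norm is never estimated. By Theorem 4, in high dimension no attempt to estimate it through the oracle can improve the order of the worst-case rate.

**Role of the dimension.** Some restriction on $q$ in terms of $n$ is unavoidable, since an unlimited number of calls would determine a suitable ellipsoid. For fixed $N$, Theorem 4 allows $q$ to grow exponentially with $n$. We have not optimized the power $N^{11}$ or the dependence of the constants on $\kappa_1$ and $\kappa_2$.

**Role of the oracle.** The lower bounds are statements about oracle access. A user who sees formula (5.1), together with the vectors $w_j$, can read off a good prox-function. The bounds show that this knowledge cannot be recovered efficiently from the ability to solve the auxiliary problems (2.4).
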